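# Projection schemes for nonexpansive mappings: extension complexity and an exponential gain from extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schemes built from nonexpansive affine steps, convex combinations and projections onto half-spaces, all chosen independently of the input. We attach a factorization rank to every nonexpansive mapping. On a bounded set, the approximate version of this rank determines, up to a polynomial in the rank and the inverse accuracy, how many projections such a scheme needs. For the metric projection onto a polyhedron, the rank equals the extension complexity of the polyhedron. We prove that projecting onto the cone of positive semidefinite $m\times m$ matrices, with error $m^{-4}/3000$ on the unit ball, takes exponentially many steps. This remains true when projections onto balls and arbitrary nonexpansive mappings of bounded dimension are allowed. If inertial extrapolation steps are admitted, polynomially many steps suffice. Applications are given to split problems with polyhedral data and to Lipschitz neural networks.

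**Keywords.** Nonexpansive mapping; general system of variational inequalities; metric projection; inertial step; extension complexity.

## 1. Introduction

Let $D:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Dx\in Q. \tag{1.1}$$

We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(T)$ for the fixed point set of $T$. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain.

The general system of variational inequalities of Ceng, Wang and Yao [2] asks for $x^*,y^*\in C$ such that, for all $x\in C$,

$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0. \tag{1.2}$$

This is the fixed point problem for $G_C=P_C(I-\lambda A)P_C(I-\mu B)$. Siriyan and Kangtunyakarn [3] coupled it with a second system on $Q$, whose mapping is $G_Q$, through

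$$G=G_C\bigl(I-\eta D^*(I-G_Q)D\bigr).$$

Abass, Aremu, Jolaoso and Mewomo [4] added a proximal mapping $J^f_\mu$, quasi-nonexpansive mappings $T_i$ and an inertial term. With a constant $\eta$, their algorithm reads

$$\begin{aligned}u_n&=G\,J^f_\mu\bigl(x_n+\theta_n(x_n-x_{n-1})\bigr),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nP_C\Bigl(I-\lambda_n\sum_ik_i(I-T_i)\Bigr)u_n.\end{aligned}\tag{1.3}$$

Its target is $P_\Gamma u$, where $\Gamma$ is the common solution set. The examples in [4] use boxes, a half-space and a ball. So the method tries to obtain one difficult projection from many easy ones. Only nonexpansive affine maps and convex combinations join the easy steps, with the single exception of the inertial extrapolation. This raises two questions.

1. How many easy projections are needed to compute a given nonexpansive mapping in this way?
2. Can extrapolation reduce that number substantially?

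Compositions of projections and affine maps are also neural networks [5]. Anil, Lucas and Grosse [6] and Neumayer, Goujon, Bohra and Unser [7] found simple functions that ReLU networks with weights of norm at most one cannot represent exactly. Goujon [8] recently proved that these networks nevertheless approximate all nonexpansive mappings between Euclidean spaces, with no control of width or depth. Murari, Furuya and Schönlieb [9] proved universality for several related architectures. Depth bounds at unrestricted width appear in [10]. To our knowledge, neither a characterization of the required size nor an exponential separation from unconstrained networks was known in the Euclidean setting.

Our answers come from polyhedral combinatorics. The *extension complexity* $\operatorname{xc}(C)$ of a polyhedron $C\subset\mathbb R^d$ is the least $N$ such that

$$C=\{x:\ (x,w)\in\mathcal L\text{ for some }w\in\mathbb R^N_+\} \tag{1.4}$$

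for an affine subspace $\mathcal L$. Equivalently, it is the least number of inequalities in a linear system that projects onto $C$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Yannakakis connected the two.

**Theorem 1.1.** [11] *Let $C=\{x:\langle a_i,x\rangle\le b_i\ \forall i\}$ be a polytope of positive dimension with vertices $v_j$. Then $\operatorname{xc}(C)$ is the nonnegative rank of the matrix $(b_i-\langle a_i,v_j\rangle)_{i,j}$.*

Exponential lower bounds were later proved by Fiorini, Massar, Pokutta, Tiwary and de Wolf [12] and by Rothvoss [13]. Braun, Fiorini, Pokutta and Steurer [14] proved such bounds for polyhedral approximations of spectrahedra. The closest work on networks is that of Hertrich and Loho [15], who used extension complexity to bound the size of monotone and input-convex networks. Our schemes obey no sign or convexity restriction.

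We prove an analogue of Theorem 1.1 for nonexpansive mappings. The kernel $\|x-y\|^2-\|Tx-Ty\|^2$ takes the place of the matrix. For mappings on bounded sets, a factorization rank of this kernel gives exactly the number of half-spaces needed by the stationary iteration (3.1) (Theorem 3.1). Its approximate version gives the length of a finite scheme up to a polynomial (Theorem 3.2). For a metric projection, the rank is the extension complexity (Theorem 3.3). For the semidefinite cone at inverse polynomial accuracy, extrapolation reduces the number of steps from exponential to polynomial (Theorems 3.4 and 3.5).

Throughout, sets and coefficients are fixed before the input is seen. Methods that choose cutting half-spaces adaptively are not covered.

## 2. Preliminaries

We denote by $\mathbb B$ the closed unit ball of the space at hand. The operations $w_+$, $w_-$ and $|w|$ act coordinatewise. When two points $x,y$ are understood, $\delta\varphi$ means $\varphi(x)-\varphi(y)$.

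A *gate* is a mapping $R\oplus I$ of an orthogonal sum $E\oplus E'$, where $R:E\to E$ is nonexpansive. Its *dimension* is $\dim E$. Two kinds have names.

- A *half-space gate* has $E=\mathbb R$ and $Rt=t_+$.
- A *radial gate* has $R(\rho e)=\phi(\rho)e$ for $\rho\ge0$ and $\|e\|=1$, where $\phi:[0,\infty)\to[0,\infty)$ is nonexpansive and $\phi(0)=0$.

Up to translations, projections onto half-spaces are half-space gates. Projections onto balls and the proximal mapping of the norm are radial gates.

A *scheme* with input $x$ is a finite sequence $z_0=x,z_1,\dots,z_n$ of vectors in arbitrary Hilbert spaces, with output $z_n$. Each step has one of two forms:

- **(S1)** $z_j=A_j(\sqrt{c_0}\,z_0,\dots,\sqrt{c_{j-1}}\,z_{j-1})$, where $A_j$ is affine and nonexpansive on the orthogonal sum, $c_i\ge0$ and $\sum c_i=1$;
- **(S2)** $z_j$ is the image of an earlier $z_i$ under a gate.

The maps and weights may depend on $j$ but not on $x$.

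**Remark 2.1.** Convex combinations are steps (S1), since $(\zeta_i)\mapsto\sum\sqrt{c_i}\,\zeta_i$ is nonexpansive. For $0<\eta\le\|D\|^{-2}$, the operator $Uz=((I-\eta D^*D)^{1/2}z,\sqrt\eta\,Dz)$ is an isometry, and

$$I-\eta D^*(I-G_Q)D=U^*(I\oplus\widetilde G_Q)U,\qquad \widetilde G_Q(w)=\sqrt\eta\,G_Q(w/\sqrt\eta).$$

Rescaling a scheme for $G_Q$ and carrying the first component along therefore gives a scheme for the split step, with the same number of gates. Suppose that the forward steps in (1.3) are affine and nonexpansive, that $\theta_n=0$ and that $x_1=u$. Then $u\mapsto x_n$ is computed by a scheme whose gates are rescaled copies of $P_C$, $P_Q$ and $J^f_\mu$.

Let $S\subset H_1$ be nonempty. The *defect* of $T:S\to H_2$ is

$$\Delta_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2.$$

The *defect rank* $r(T)$ is the least $N$ for which there are mappings $p,q:S\to\mathbb R^N_+$, and a mapping $g$ from $S$ to some Hilbert space, with

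$$\Delta_T(x,y)=\|\delta g\|^2+2\langle p(x),q(y)\rangle+2\langle p(y),q(x)\rangle\qquad\forall x,y\in S. \tag{2.1}$$

If there is no such $N$, we put $r(T)=\infty$. No regularity of $p,q,g$ is required. Taking $x=y$ gives $p_i(x)q_i(x)=0$ for every $i$, and hence

$$\|\delta x\|^2-\|\delta T\|^2=\|\delta g\|^2-2\langle\delta p,\delta q\rangle. \tag{2.2}$$

A *certificate* for $T$ with gates $R_1,\dots,R_N$ is an identity

$$\Delta_T(x,y)=\|\delta g\|^2+\sum_{k=1}^N\gamma_k\,\Delta_{R_k}\bigl(w_k(x),w_k(y)\bigr)\qquad\forall x,y\in S, \tag{2.3}$$

where $\gamma_k\ge0$ and the mappings $g$ and $w_k$ are arbitrary.

**Lemma 2.2.** *The mapping $F$ computed by a scheme with gates $R_1,\dots,R_N$ has a certificate with these gates. Consequently $r(F)\le\sum_kr(R_k)$. If all gates are half-space gates, then $r(F)\le N$.*

*Proof.* If $A$ is affine and nonexpansive with linear part $L$, then

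$$\Delta_A(\zeta,\zeta')=\|(I-L^*L)^{1/2}(\zeta-\zeta')\|^2. \tag{2.4}$$

Let $\Delta_j$ be the defect of $x\mapsto z_j$, so that $\Delta_0=0$. In a step (S1), $\Delta_j$ equals $\sum c_i\Delta_i$ plus a term (2.4). In a step (S2), $\Delta_j$ equals $\Delta_i$ plus the defect of the gate at its inputs. A nonnegative combination of squared Hilbert distances is again a squared Hilbert distance, so (2.3) follows by induction. Substituting (2.1) for each gate gives the rank bound. A half-space gate has defect rank at most one, because

$$(t-t')^2-(t_+-t'_+)^2=(t_--t'_-)^2+2t_+t'_-+2t'_+t_-. \tag{2.5}$$

∎

The next lemma is the "lurking isometry" argument of interpolation theory; see [16].

**Lemma 2.3.** *Let $\varphi,\psi,h$ map $S$ into Hilbert spaces, and suppose that $\|\delta\varphi\|^2=\|\delta\psi\|^2+\|\delta h\|^2$ for all $x,y\in S$. Then $\psi=V\circ\varphi$ for an affine nonexpansive mapping $V$.*

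*Proof.* After translations, all three mappings vanish at some $x_0\in S$. By polarization, the families $\varphi(x)$ and $(\psi(x),h(x))$ have the same inner products. Thus $\varphi(x)\mapsto(\psi(x),h(x))$ extends to a linear isometry on the closed span. Extend it by zero on the orthogonal complement and take the first component. ∎

**Lemma 2.4.** *Let $S\subset\mathbb B$.*

(i) *In (2.1) one may assume that $p_i,q_i\le\sqrt2$ on $S$.*

(ii) *If $F_n\to T$ pointwise on $S$ and $r(F_n)\le N$ for all $n$, then $r(T)\le N$.*

*Proof.* (i) We have $2p_i(x)q_i(y)\le\Delta_T(x,y)\le4$. If $p_i$ or $q_i$ vanishes identically, replace both by zero. Otherwise multiply $p_i$ and divide $q_i$ by a constant that makes their suprema equal.

(ii) Normalize the factorizations as in (i). By Tychonoff's theorem, the mappings $p_n,q_n$ converge pointwise along a subnet. Then $\|\delta g_n\|^2$ converges too. By polarization, so do the positive semidefinite kernels $\langle g_n(x)-g_n(x_0),g_n(y)-g_n(x_0)\rangle$. Their limit is positive semidefinite, and so has the form $\langle g(x),g(y)\rangle$. This gives (2.1) for $T$. ∎

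**Lemma 2.5.** [17] *In $\mathbb R^k$ there is a polytope $\Pi$ with $\mathbb B\subset\Pi\subset2\mathbb B$ and $\operatorname{xc}(\Pi)\le c_0k$, where $c_0$ is an absolute constant.*

**Lemma 2.6.** (Johnson–Lindenstrauss; see [18]) *Let $0<\epsilon<1$. Any $n\ge2$ points of a Hilbert space can be mapped into $\mathbb R^J$, with $J=\lceil24\epsilon^{-2}\ln n\rceil$, so that every squared distance is multiplied by a factor in $[1-\epsilon,1+\epsilon]$.*

The last lemma is a form of the known lower bound for unique disjointness. Its proof follows the information-theoretic method of [19], which was adapted to nonnegative rank in [20, 21]. We include it because we need to allow entrywise errors.

**Lemma 2.7.** *Let $M$ be a nonnegative matrix indexed by $a,b\in\{0,1\}^n$. Suppose that $|M(a,b)-1|\le\frac1{12}$ when $a\cdot b=0$, and that $M(a,b)\le\frac1{12}$ when $a\cdot b=1$. Then the nonnegative rank of $M$ is at least $e^{n/32}$.*

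*Proof.* Write $M(a,b)=\sum_{k=1}^rf_k(a)h_k(b)$ with $f_k,h_k\ge0$. Let $\sigma$ and $\xi$ be independent and uniform in $\{0,1\}^n$. Put $a_i=\sigma_i\xi_i$ and $b_i=(1-\sigma_i)\xi_i$, so that $a\cdot b=0$. Given $\sigma$ and $\xi$, let $\kappa=k$ with probability $f_k(a)h_k(b)/M(a,b)$. The $\xi_i$ are independent given $\sigma$, so mutual information satisfies

$$\ln r\ge I(\xi;\kappa\mid\sigma)\ge\sum_iI(\xi_i;\kappa\mid\sigma).$$

Fix $i$ and all $\sigma_j$ with $j\ne i$. Then $(a_j)_{j\ne i}$ and $(b_j)_{j\ne i}$ are independent. Setting $a_i=s$ and $b_i=t$ and averaging over the other coordinates, define

$$\nu_{st}(k)=\mathbb E[f_kh_k]=\bar f_k(s)\,\bar h_k(t),\qquad \pi_{st}(k)=\mathbb E[f_kh_k/M],$$

the latter only for $(s,t)\ne(1,1)$. Each $\pi_{st}$ is a probability vector, and $\|\nu_{st}-\pi_{st}\|_1\le\mathbb E|M-1|\le\frac1{12}$. Moreover $\sum_k\nu_{00}(k)\ge\frac{11}{12}$ and $\sum_k\nu_{11}(k)\le\frac1{12}$.

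Comparing $\bar f_k(0)\bar h_k(0)$ with $\min_s\bar f_k(s)\cdot\min_t\bar h_k(t)$ gives

$$\nu_{00}\le\nu_{11}+(\nu_{00}-\nu_{10})_++(\nu_{00}-\nu_{01})_+.$$

Let $\tau_1$ and $\tau_2$ be the total variation distances from $\pi_{00}$ to $\pi_{10}$ and to $\pi_{01}$. Summing over $k$ gives $\frac{11}{12}\le\frac1{12}+\tau_1+\tau_2+\frac4{12}$, so $\tau_1+\tau_2\ge\frac12$.

If $\sigma_i=1$, the two conditional laws of $\kappa$ given $\xi_i$ are $\pi_{00}$ and $\pi_{10}$. If $\sigma_i=0$, they are $\pi_{00}$ and $\pi_{01}$. By Pinsker's inequality, the mutual information of $\xi_i$ and $\kappa$ is at least $\tau_1^2/2$ in the first case and $\tau_2^2/2$ in the second. The average is at least $(\tau_1+\tau_2)^2/8\ge1/32$. Hence $\ln r\ge n/32$. ∎

## 3. Main results

In the first theorem, $V=(V_1,V_2)$ denotes an affine nonexpansive mapping from $H_1\oplus\mathbb R^N$ to $H_2\oplus\mathbb R^N$. Note that $|w|=2w_+-w$ is the reflection in $N$ half-spaces.

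**Theorem 3.1.** *Let $S\subset\mathbb B\subset H_1$, let $T:S\to H_2$ and let $N\ge0$. The following are equivalent.*

(i) $r(T)\le N$.

(ii) *There is a $V$ such that, for every $x\in S$, the iteration*

$$w_0=0,\qquad (y_k,w_k)=V(x,|w_{k-1}|) \tag{3.1}$$

*has $\{w_k\}$ bounded and $y_k\to Tx$ strongly.*

(iii) *For every $\varepsilon>0$ there is a $V$ such that, for every $x\in S$, the variational inequality*

$$v\in\mathbb R^N_+,\qquad\langle v-V_2(x,v),z-v\rangle\ge0\quad\forall z\in\mathbb R^N_+ \tag{3.2}$$

*has a solution with $\|V_1(x,v)-Tx\|\le\varepsilon$.*

*In (ii) one can arrange that $\sum_k\|y_k-Tx\|^2\le N$.*

*Proof.* We begin with an observation. If $V(x,|w|)=(y,w)$, then the iterates (3.1) satisfy

$$\|y_k-y\|^2+\|w_k-w\|^2\le\bigl\||w_{k-1}|-|w|\bigr\|^2\le\|w_{k-1}-w\|^2.$$

Hence $\{w_k\}$ is bounded and $\sum_k\|y_k-y\|^2\le\|w\|^2$.

(i)⇒(ii). Take $p,q$ as in Lemma 2.4 and put $w=(p-q)/\sqrt2$. Then $|w|=(p+q)/\sqrt2$ and $\|w\|^2\le N$. Identity (2.2) becomes

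$$\|\delta x\|^2+\bigl\|\delta|w|\bigr\|^2=\|\delta T\|^2+\|\delta w\|^2+\|\delta g\|^2. \tag{3.3}$$

Lemma 2.3 provides $V$ with

$$V(x,|w(x)|)=(Tx,w(x))\qquad\forall x\in S. \tag{3.4}$$

The observation gives (ii) and the last assertion.

(ii)⇒(i). The nonexpansive mapping $w\mapsto V_2(x,|w|)$ has a bounded orbit, so it has a fixed point $w(x)$ [22]. By the observation, $y_k\to V_1(x,|w(x)|)$. Thus (3.4) holds, and (2.4) gives (3.3). This is (2.1) with $p=\sqrt2\,w_+$ and $q=\sqrt2\,w_-$.

(i)⇒(iii). For $\tau>0$ put $\omega=\tau p-q/\tau$, so that $\omega_+=\tau p$. By (2.2),

$$\|\delta x\|^2+\|\tau\,\delta p\|^2+\|\delta q/\tau\|^2=\|\delta T\|^2+\|\delta\omega\|^2+\|\delta g\|^2.$$

Lemma 2.3 provides an affine nonexpansive $W$ with $W(x,\tau p(x),q(x)/\tau)=(Tx,\omega(x))$. Since $\|q\|^2\le2N$, whenever $(y,w)=W(x,v,0)$ we have

$$\|y-Tx\|^2+\|w_+-\tau p(x)\|^2\le\|v-\tau p(x)\|^2+2N\tau^{-2}. \tag{3.5}$$

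Let $0<\alpha<1$, $\tau=\alpha^{-1/4}$ and $V(x,v)=W(x,(1-\alpha)v,0)$. Problem (3.2) says that $v=V_2(x,v)_+$, and it has a solution by Banach's contraction principle. By convexity,

$$\|(1-\alpha)v-\tau p\|^2\le(1-\alpha)\|v-\tau p\|^2+2N\alpha\tau^2.$$

Applying (3.5) at $(1-\alpha)v$ gives $\|V_1(x,v)-Tx\|^2\le4N\sqrt\alpha$. Now take $\alpha$ small.

(iii)⇒(i). Choose such a solution $v(x)$ for each $x$, and put $(Fx,w(x))=V(x,v(x))$. Then $v=w_+$. By (2.4), $\Delta_F$ is a squared distance plus $\|\delta w\|^2-\|\delta w_+\|^2$. So $r(F)\le N$ by (2.5). Let $\varepsilon\to0$ and apply Lemma 2.4(ii). ∎

We turn to finite schemes. Let $L_\varepsilon(T)$ be the least number of gates in a scheme that uses only half-space gates and is within $\varepsilon$ of $T$ on $S$. Let $r_\varepsilon(T)$ be the least defect rank of a mapping $S\to H_2$ that is within $\varepsilon$ of $T$ on $S$.

**Theorem 3.2.** *Let $S\subset\mathbb B$, $T:S\to H_2$ and $\varepsilon>0$. Then $L_\varepsilon(T)\le16\,\varepsilon^{-4}r(T)^3$. Consequently,*

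$$r_\varepsilon(T)\le L_\varepsilon(T)\qquad\text{and}\qquad L_{2\varepsilon}(T)\le16\,\varepsilon^{-4}\,r_\varepsilon(T)^3.$$

*Proof.* Let $N=r(T)<\infty$, $K=\lfloor16N^2\varepsilon^{-4}\rfloor+1$ and $\tau=K^{1/4}$. With $W$ as above, set

$$v_0=0,\qquad(y_k,w_k)=W(x,v_{k-1},0),\qquad v_k=(w_k)_+.$$

Summing (3.5) gives $\sum_{k\le K}\|y_k-Tx\|^2\le2N\tau^2+2NK\tau^{-2}=4N\sqrt K$. The average $\bar y$ of $y_1,\dots,y_K$ therefore satisfies $\|\bar y-Tx\|^2\le4N/\sqrt K\le\varepsilon^2$.

This iteration reads $x$ repeatedly, so we must still express it as a scheme. We adapt a device used for quantum transducers in [23]. Begin with the isometry $x\mapsto K^{-1/2}(x,\dots,x,0)$, which produces $K$ copies of $x$ and a register in $\mathbb R^N$.

In round $k$, apply the affine nonexpansive map $\zeta\mapsto K^{-1/2}W(K^{1/2}\zeta,0)$ to the $k$th copy and the register. This replaces $K^{-1/2}(x,v_{k-1})$ by $K^{-1/2}(y_k,w_k)$. If $k<K$, apply $N$ half-space gates to the register, which turn it into $K^{-1/2}v_k$.

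At the end, the nonexpansive map $(\zeta_k)\mapsto K^{-1/2}\sum\zeta_k$ sends $K^{-1/2}(y_1,\dots,y_K)$ to $\bar y$. The number of gates is $N(K-1)\le16N^3\varepsilon^{-4}$.

The first consequence is Lemma 2.2. For the second, apply the bound just proved to a mapping that attains $r_\varepsilon(T)$. ∎

For a compact convex set $C$, let $\operatorname{xc}_\epsilon(C)$ be the least extension complexity of a polyhedron $\Pi$ with $C\subset\Pi\subset C+\epsilon\mathbb B$.

**Theorem 3.3.**

(i) *Let $S\subset\mathbb R^d$ and $T:S\to\mathbb R^d$ with $r(T)<\infty$. Then $\operatorname{Fix}(T)=S\cap\Pi$ for a polyhedron $\Pi$ with $\operatorname{xc}(\Pi)\le r(T)$.*

(ii) *Let $C\subset\mathbb R^d$ be a nonempty polyhedron, and let $S$ contain a neighborhood of $C$. Then*

$$r(P_C|_S)=\operatorname{xc}(C).$$

(iii) *Let $C\subset\frac12\mathbb B\subset\mathbb R^d$ be nonempty, closed and convex, and let $0<\varepsilon\le1/400$. Then, with an absolute constant $c$,*

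$$c^{-1}\operatorname{xc}_{6\sqrt\varepsilon}(C)-d\ \le\ L_\varepsilon(P_C|_{\mathbb B})\ \le\ 256\,\varepsilon^{-4}\operatorname{xc}_{\varepsilon^2/6}(C)^3.$$

*Proof.* (i) Take (2.1) with $N=r(T)$. For fixed points $x$ and $y$ the defect vanishes, so $p_i(x)q_i(y)=0$. Hence, for each $i$, one of $p_i,q_i$ vanishes on all of $\operatorname{Fix}(T)$. Interchanging them where necessary, we may assume that $q=0$ there.

The construction of $V$ in (3.4) does not use boundedness of $S$. Put

$$\Pi=\{x:\ V(x,v)=(x,v)\text{ for some }v\in\mathbb R^N_+\}.$$

Then $\operatorname{xc}(\Pi)\le N$. If $x\in\operatorname{Fix}(T)$, then $w(x)\ge0$, and $x\in\Pi$ by (3.4). Conversely, let $x\in S\cap\Pi$ with a corresponding $v$. Then

$$\|x-Tx\|^2+\|v-w(x)\|^2\le\bigl\|v-|w(x)|\bigr\|^2\le\|v-w(x)\|^2,$$

so $Tx=x$.

(ii) Write $C$ as in (1.4) with $N=\operatorname{xc}(C)$, and put $P=P_C$. For $x\in\mathbb R^d$, choose $p(x)\ge0$ with $(Px,p(x))\in\mathcal L$. The affine function $(z,w)\mapsto\langle x-Px,Px-z\rangle$ is nonnegative on $\mathcal L\cap\{w\ge0\}$. By Farkas' lemma, it equals $\langle q(x),w\rangle+\kappa$ on $\mathcal L$, for some $q(x)\ge0$ and $\kappa\ge0$. It vanishes at $(Px,p(x))$, so $\kappa=0$. Therefore

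$$\begin{aligned}\Delta_P(x,y)&=\|\delta(I-P)\|^2+2\langle x-Px,Px-Py\rangle+2\langle y-Py,Py-Px\rangle\\&=\|\delta(I-P)\|^2+2\langle q(x),p(y)\rangle+2\langle q(y),p(x)\rangle.\end{aligned}$$

This proves $r(P|_S)\le\operatorname{xc}(C)$.

For the converse, part (i) gives $C=S\cap\Pi$ with $\operatorname{xc}(\Pi)\le r(P|_S)$. If there were $z\in\Pi\setminus C$, then $Pz+t(z-Pz)$ would lie in $(S\cap\Pi)\setminus C$ for small $t>0$. Hence $\Pi=C$.

(iii) For the upper bound, let $C\subset\Pi\subset C+(\varepsilon^2/6)\mathbb B$ and $x\in\mathbb B$. With $a=P_Cx$ and $b=P_\Pi x$,

$$\|a-b\|^2=\langle x-a,b-a\rangle+\langle x-b,a-b\rangle\le\tfrac32\cdot\tfrac{\varepsilon^2}6+0=\tfrac{\varepsilon^2}4.$$

Now apply (ii) and Theorem 3.2 to $P_\Pi$ with accuracy $\varepsilon/2$.

For the lower bound, let $N=L_\varepsilon(P_C|_{\mathbb B})$. By Lemma 2.2 there is a mapping $F$ within $\varepsilon$ of $P_C$ on $\mathbb B$ that has a factorization (2.1) of size $N$. Let $\mathcal A$ be the affine hull of the points

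$$\xi(x)=(x,Fx,p(x),q(x),g(x)),\qquad x\in\mathbb B.$$

By (2.2) and polarization, the quadratic form

$$\mathcal Q(x,y,p,q,g)=\|x\|^2-\|y\|^2-\|g\|^2+2\langle p,q\rangle$$

vanishes on $\mathcal A-\mathcal A$. A vector of $\mathcal A-\mathcal A$ with $x=0$ and $p=q=0$ is thus zero. So $\dim\mathcal A\le d+2N$.

Fix $x_0\in C$ and write $\xi(x_0)=(x_0,y_0,p_0,q_0,g_0)$. Take polytopes $\Pi_1$ and $\Pi_2$ from Lemma 2.5, in $\mathbb R^d$ and in the span of the vectors $g(x)-g_0$ respectively. Let $\Pi$ be the set of first components of those $\xi=(x,y,p,q,g)\in\mathcal A$ that satisfy

$$p,q\ge0,\qquad\langle p,q_0\rangle+\langle p_0,q\rangle\le2\varepsilon,\qquad y-x\in\varepsilon\Pi_1,\qquad g-g_0\in2\sqrt\varepsilon\,\Pi_2. \tag{3.6}$$

Then $\operatorname{xc}(\Pi)\le c(d+N)$. For $x\in C$ we have $\|Fx-x\|\le\varepsilon$ and $\|x-x_0\|\le1$, so $\Delta_F(x,x_0)\le4\varepsilon$. By (2.1), $\xi(x)$ satisfies (3.6). Hence $C\subset\Pi$.

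Next let $\xi\in\mathcal A$ satisfy (3.6) with $x\in\mathbb B$. We have $\|x-x_0\|\le\frac32$ and $\|y-y_0\|\le\|x-x_0\|+3\varepsilon$. From $\mathcal Q(\xi-\xi(x_0))=0$ we obtain

$$2\langle p,q\rangle\le4\varepsilon+\|g-g_0\|^2+\|y-y_0\|^2-\|x-x_0\|^2\le4\varepsilon+16\varepsilon+10\varepsilon.$$

From $\mathcal Q(\xi-\xi(x))=0$ we obtain

$$\|y-Fx\|^2\le2\langle p-p(x),q-q(x)\rangle\le2\langle p,q\rangle\le30\varepsilon.$$

Thus $\|x-P_Cx\|\le2\varepsilon+\sqrt{30\varepsilon}+\varepsilon\le6\sqrt\varepsilon<\frac12$. In particular, $\Pi$ does not meet the unit sphere. Since $\Pi$ is convex and contains $C$, it lies in $\mathbb B$. Therefore $\Pi\subset C+6\sqrt\varepsilon\,\mathbb B$. ∎

The next bound allows much more general gates. Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices with the Frobenius norm, and let $P$ be the projection onto the positive semidefinite cone. The test matrices in the proof are rescaled versions of those in [12, 14].

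**Theorem 3.4.** *Let $m\ge2$ and $s\ge1$. Let $T$ be one of the nonexpansive mappings*

$$X\mapsto PX,\qquad X\mapsto\|PX\|,\qquad X\mapsto\lambda_{\max}(X)$$

*on $\mathbb B\subset\mathbb S^m$. Let $F$ be within $m^{-4}/3000$ of $T$ on $\mathbb B$. Suppose that $F$ has a certificate with $N$ gates, each of which is radial or has dimension at most $s$. Then*

$$N+1\ \ge\ 10^{-7}\,m^{-3}\exp\Bigl(\frac{m-1}{64s+160}\Bigr). \tag{3.7}$$

*In particular, (3.7) holds for every scheme with $N$ such gates that computes $T$ on $\mathbb B$ to this accuracy.*

*Proof.* *Step 1: the test matrix.* Put $n=m-1$, $t=1/(24m^2)$ and $\varepsilon=m^{-4}/3000$. For $a,b\in\{0,1\}^n$ let

$$X_a=\frac1m\binom1a\binom1a^{\!\top},\qquad Z_b=-\frac tm\binom1{-b}\binom1{-b}^{\!\top}.$$

Then $\|X_a\|\le1$ and $\|Z_b\|\le t$. For each of the three mappings, $TZ_b=0$ and $\|TX_a\|=\|X_a\|$. Therefore

$$\Delta_T(X_a,Z_b)=\|Z_b\|^2+2tm^{-2}(1-a\cdot b)^2.$$

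On these pairs, $|\Delta_F-\Delta_T|\le4\varepsilon+4\varepsilon^2\le5\varepsilon$. So the matrix $M_0(a,b)=12m^4\Delta_F(X_a,Z_b)$ satisfies

$$|M_0(a,b)-(1-a\cdot b)^2|\le12m^4t^2+60m^4\varepsilon\le\tfrac1{24}. \tag{3.8}$$

In particular, $M_0\le m^2$.

*Step 2: a sum of nonnegative matrices of small rank.* Consider the terms of (2.3). For a gate of dimension at most $s$,

$$\Delta_R(w,w')=(\|w\|^2-\|Rw\|^2)+(\|w'\|^2-\|Rw'\|^2)-2\langle w,w'\rangle+2\langle Rw,Rw'\rangle$$

is a nonnegative kernel of ordinary rank at most $2s+2$. For a radial gate,

$$\Delta_R(\rho e,\rho'e')=\Delta_\phi(\rho,\rho')+\bigl(\rho\rho'-\phi(\rho)\phi(\rho')\bigr)\|e-e'\|^2.$$

Here the first term is nonnegative of rank at most $4$. The coefficient in the second term is nonnegative of rank at most $2$.

There are $2^m$ test points. Apply Lemma 2.6 with $\epsilon=1/50$ to their images under $g$, and separately to the unit vectors $e$ of each radial gate. Each squared distance is then replaced by a sum of $J$ squared scalar differences, where $J+1\le42000\,m$. A squared scalar difference has rank at most $3$.

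We obtain a matrix $M_1$ with $|M_1-M_0|\le M_0/50$. It is a sum of at most

$$N'=42000\,m\,(N+1)$$

nonnegative matrices, each of rank at most $k=2s+4$. All their entries are at most $2m^2$.

*Step 3: discretization.* The rows of one summand lie in a space of dimension at most $k$, and have maximum norm at most $2m^2$. Choose a maximal family of rows that is $1/(48N')$-separated in this norm. By volume comparison, it has at most $(1+192m^2N')^k$ members. Replace each row by a nearest member of the family. The nonnegative rank of the resulting matrix is at most the size of the family.

Adding these matrices gives $M_2$ with $|M_2-M_1|\le1/48$ and with nonnegative rank at most $(193m^2N')^{k+1}$. When $a\cdot b\in\{0,1\}$, (3.8) yields

$$|M_2(a,b)-(1-a\cdot b)^2|\le\tfrac1{24}+\tfrac1{50}\cdot\tfrac{25}{24}+\tfrac1{48}=\tfrac1{12}.$$

By Lemma 2.7, $(193m^2N')^{2s+5}\ge e^{(m-1)/32}$. This gives (3.7). The last assertion follows from Lemma 2.2. ∎

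We now add to (S1) and (S2) the inertial step

- **(S3)** $z_j=z_{j-1}+\frac12(z_{j-1}-z_{j-2})$.

**Theorem 3.5.** *Let $T$ be $X\mapsto PX$ or $X\mapsto\|PX\|$ on $\mathbb B\subset\mathbb S^m$, and let $0<\varepsilon<1$. There is a mapping $F$, nonexpansive on $\mathbb B$ and within $\varepsilon$ of $T$ there, that is computed by steps (S1), (S3) and half-space gates. The number of steps and the dimensions of the spaces are bounded by a polynomial in $m$ and $1/\varepsilon$.*

*Proof.* *Step 1: a polynomial.* Let $K=\lceil4m/\varepsilon^2\rceil$. For $i+j\le K$ define

$$Y_{0,j}=(2j/K-1)_+I,\qquad Y_{i,j}=\tfrac12(I-X)Y_{i-1,j}+\tfrac12(I+X)Y_{i-1,j+1}.$$

Then $Y_{i,j}=b_{ij}(X)$ for the Bernstein polynomial $b_{ij}(t)=\mathbb E\,(2(j+\beta)/K-1)_+$, where $\beta$ is binomial with parameters $i$ and $(1+t)/2$. On $[-1,1]$ we have $0\le b_{ij}\le1$ and $|b_{ij}'|\le i/K\le1$. The variance of $\beta$ gives $|b_{K0}(t)-t_+|\le K^{-1/2}$. Hence $\|Y_{K,0}-PX\|\le\sqrt{m/K}\le\varepsilon/2$.

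Each $X\mapsto Y_{i,j}$ is nonexpansive on $\mathbb B$. Indeed, if $X$ and $X'$ have orthonormal eigenbases $e_k$ and $e'_l$ with eigenvalues $\lambda_k$ and $\lambda'_l$, then for every function $b$,

$$\|b(X)-b(X')\|^2=\sum_{k,l}\bigl(b(\lambda_k)-b(\lambda'_l)\bigr)^2\langle e_k,e'_l\rangle^2.$$

*Step 2: removing the products.* Use $\alpha\beta=(\frac{\alpha+\beta}2)^2-(\frac{\alpha-\beta}2)^2$. The recursion becomes a list of $n=O(K^2m^3)$ scalar operations. Each is a square, or an affine combination of at most two earlier values with coefficients in $[-1,1]$. By Step 1, the argument of each square is a nonexpansive function of $X$ bounded by $1$.

Following Yarotsky [24], put $h(\tau)=2\tau-4(\tau-\frac12)_+$, and replace $t^2$ on $[-2,2]$ by

$$\mathrm{sq}(t)=4\Bigl(\tau-\sum_{j=1}^l4^{-j}h^{\circ j}(\tau)\Bigr),\qquad\tau=|t|/2.$$

This is the piecewise linear interpolant of $t^2$ with mesh $2^{1-l}$. Its error is at most $4^{-l}$ and is $2^{1-l}$-Lipschitz.

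The norm $\|f\|_*=\sup_{\mathbb B}|f|+\operatorname{Lip}(f)$ is submultiplicative. If $f$ is the argument of a square and $\|\tilde f-f\|_*\le E\le1$, then

$$\|\mathrm{sq}(\tilde f)-f^2\|_*\le5\cdot2^{-l}+\|\tilde f+f\|_*\|\tilde f-f\|_*\le5\cdot2^{-l}+5E.$$

An affine operation at most doubles the error. By induction, all errors are at most $E=10^n2^{-l}$, provided this number is at most $1$. Choose $l=O(n+\log(m/\varepsilon))$ so that $mE\le\varepsilon/4$.

The symmetrized output is within $mE$ of $Y_{K,0}$ and is $(1+mE)$-Lipschitz. Dividing it by $1+mE$ gives a nonexpansive mapping within $\varepsilon/2+2mE\le\varepsilon$ of $P$.

*Step 3: the norm.* For $z\in\mathbb R^d$ and $J\ge3$, put $\nu_0=0$ and

$$\nu_j=\max_{1\le k\le J}\bigl(\nu_{j-1}\cos\tfrac{2\pi k}J+z_j\sin\tfrac{2\pi k}J\bigr).$$

By induction, $\nu_d$ is nonexpansive and $\cos^d(\pi/J)\|z\|\le\nu_d\le\|z\|$. Each maximum is computed by $\max(\alpha,\beta)=\alpha+(\beta-\alpha)_+$. For the scalar mapping, perform Steps 1 and 2 with accuracy $\varepsilon/2$, and then apply $\nu_d$ with $d=m^2$ and $J=O(\sqrt{d/\varepsilon})$.

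*Step 4: the scheme.* Store all numbers computed so far in one vector. Each of the polynomially many operations above appends one coordinate by an affine map, whose Lipschitz constant is bounded by an absolute constant. It may then apply a half-space gate to that coordinate. Such an affine map is a nonexpansive one followed by a bounded number of multiplications by $3/2$. To multiply $z$ by $3/2$, produce $z_{j-2}=0$ and $z_{j-1}=z$ by (S1), and apply (S3). ∎

**Remark 3.6.** At accuracy $m^{-4}/3000$, Theorems 3.4 and 3.5 show that (S3) lowers the number of half-space projections needed for $P$ from exponential to polynomial in $m$. This compares two classes of schemes. It does not assert that the particular recursion (1.3) achieves the gain.

## 4. Applications and examples

### 4.1. Split problems with polyhedral data

**Theorem 4.1.** *Let $C$ and $Q$ be nonempty polyhedra in Euclidean spaces, and let $0<\eta\le\|D\|^{-2}$. Suppose that the four forward steps in $G_C$ and $G_Q$ are affine and nonexpansive on the whole spaces, and that $\Gamma=\operatorname{Fix}(G)\ne\emptyset$. Then $\Gamma$ is a polyhedron and*

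$$N:=\operatorname{xc}(\Gamma)\le2\operatorname{xc}(C)+2\operatorname{xc}(Q).$$

*There is an iteration (3.1) with $N$ half-spaces such that $\sum_k\|y_k-P_\Gamma u\|^2\le N$ for every input $u\in\mathbb B$. If $\Gamma$ lies in the interior of $\mathbb B$, then no iteration (3.1) with fewer half-spaces and bounded $\{w_k\}$ converges to $P_\Gamma u$ for all $u\in\mathbb B$.*

*Proof.* By Remark 2.1, $G$ is computed by a scheme with two gates $P_C$ and two gates $P_{\sqrt\eta Q}$. Lemma 2.2 and Theorem 3.3(ii) give $r(G)\le2\operatorname{xc}(C)+2\operatorname{xc}(Q)$. Theorem 3.3(i) then bounds $\operatorname{xc}(\Gamma)$. The remaining claims follow from Theorems 3.1 and 3.3(ii) applied to $P_\Gamma$. ∎

When the four operators vanish and (1.1) is consistent, $\Gamma$ is the solution set of the split feasibility problem.

### 4.2. Certified Lipschitz networks

We list three standard ways to guarantee that a network $F$ is nonexpansive. Each produces a certificate (2.3).

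(a) The weights have spectral norm at most one, and the activations are nonexpansive and act on groups of at most two coordinates [6, 7]. Such a network is a scheme.

(b) The activations $\sigma_k=\sigma(w_k)$ have slopes in $[0,1]$, and the network passes the semidefinite test of [25] with diagonal multipliers. This means that, for some $\lambda_k\ge0$,

$$\|\delta x\|^2-\|\delta F\|^2-2\sum_k\lambda_k\,\delta\sigma_k(\delta w_k-\delta\sigma_k)$$

is a positive semidefinite quadratic form in $(\delta x,\delta\sigma)$. This is a certificate, because $4\,\delta\sigma(\delta w-\delta\sigma)$ is the defect of the scalar gate $2\sigma-I$.

(c) The network is composed of nonexpansive affine maps and residual layers $x-\tau W^\top\sigma(Wx+b)$, with $\sigma$ as in (b) and $0\le\tau\le2/\|W\|^2$ [9]. The defect of such a layer is

$$2\tau\sum_k\delta\sigma_k(\delta w_k-\delta\sigma_k)+\bigl(2\tau\|\delta\sigma\|^2-\tau^2\|W^\top\delta\sigma\|^2\bigr),$$

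and the bracket is a positive semidefinite form.

**Corollary 4.2.** *For every $m\ge2$ there is a scalar ReLU network $f_m$ on $\mathbb S^m$, of size polynomial in $m$ and nonexpansive on $\mathbb B$, with the following property. Every network of type (a), (b) or (c) that is within $m^{-4}/6000$ of $f_m$ on $\mathbb B$ has at least $10^{-7}m^{-3}e^{(m-1)/288}-1$ neurons, whatever its depth.*

*Proof.* Take $f_m$ from Theorem 3.5, with $TX=\|PX\|$ and $\varepsilon=m^{-4}/6000$. Apply Theorem 3.4 with $s=2$. ∎

### 4.3. Examples

**Example 4.3.** Scale the following polytopes into $\frac12\mathbb B$. The permutahedron of order $n$ has $2^n-2$ facets and extension complexity $\Theta(n\log n)$ [26]. By Theorems 3.1 and 3.3, an iteration (3.1) that projects $\mathbb B$ onto it needs $\Theta(n\log n)$ half-spaces. The perfect matching polytope of the complete graph on an even number $n$ of vertices has extension complexity $2^{\Omega(n)}$ [13]. Every such iteration for it therefore needs $2^{\Omega(n)}$ half-spaces.

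**Example 4.4.** Let $T$ be nonexpansive on $S=\{x_1,\dots,x_n\}\subset\mathbb B$. Take $g=0$, let $p_i$ be the indicator function of $x_i$, and put $q_i(y)=\Delta_T(x_i,y)/4$. Then (2.1) holds, so $r(T)\le n$. By Theorem 3.2, $16n^3\varepsilon^{-4}$ half-space projections fit these data within $\varepsilon$, in any dimension. Applied to an $\varepsilon$-net of a compact subset of $\mathbb B$, this gives uniform error at most $3\varepsilon$. It is a quantitative form of the universality established in [8, 9].

## 5. Conclusion

For schemes fixed independently of the input, the number of half-space projections needed by a nonexpansive mapping on a bounded set is governed by a factorization of its defect. For metric projections onto polyhedra, the size of that factorization is the extension complexity. The semidefinite cone shows that, at inverse polynomial accuracy, using only nonexpansive steps with half-space, radial or bounded-dimensional gates can be exponentially more costly than allowing extrapolation. We do not know whether such a gap persists at a fixed accuracy on the unit ball, or whether the exponents in Theorem 3.2 are optimal.
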